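# Online AUC Maximization at the Noise-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In online AUC maximization, the learner pays for the pairs that a new instance forms with the earlier instances of the other class. One member of each pair is therefore unseen, while the other has already been used for training. We ask what this is worth. We show that, when instances are drawn independently from their classes, the gain from overfitting the old member cancels the cost of learning about the new one. If the $K$-th pair is discounted by $1/\sqrt K$, the expected online loss of exponential weights matches the best training loss in hindsight, for every order of the labels. The error is, up to logarithms and one additive term, what is unavoidable on noise-free data. On i.i.d. streams this reduces the usual all-pairs pseudo-regret from $\sqrt T$ to a power of $\ln T$, with no assumption on curvature, margin or class balance. The result covers the hinge loss in finite dimension and the AUC itself for finite classes. Every other power-law discount is polynomially slower.

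## 1. Introduction

The Area Under the ROC curve (AUC) is the fraction of positive–negative pairs that a classifier orders correctly. Zhao et al. (2011) turned its maximization into an online problem by charging each pair to the trial at which its later member arrives. The resulting loss $\mathcal L_t$ has since been treated like any other online loss. Without curvature or low noise, this gives an average regret of order $1/\sqrt T$, the rate that is optimal for ordinary prediction even on i.i.d. data.

However, $\mathcal L_t$ is not an ordinary online loss. It scores the old instances again, using a classifier that was fitted to them, so it is half a test loss and half a training loss. To our knowledge, nobody has asked whether the second half can pay for the first.

We show that it can. Let $T_+\le T_-$ be the class sizes.

- Under a square-root discount on pairs, one algorithm matches the best training loss up to $\tilde O(\rho)$, where $\rho$ is an explicit function of the label sequence (Theorem 1). When the classes arrive at comparable relative speeds, $\rho=O(\ln T/T_+)$, however imbalanced they are.
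- For i.i.d. streams and $M$ classifiers, the pseudo-regret with respect to the standard losses $\mathcal L_t/(t-1)$ is $O(\ln^{3/2}(MT)\ln^2T)$ (Corollary 1). The known bound is $O(\sqrt{T\ln M})$.
- For every label sequence, every learner loses $\Omega(\rho-1/T_+)$ on some noise-free problem (Theorem 2).
- Under any weaker power-law discount, including the undiscounted loss of Zhao et al., every learner loses $\Omega(1/\sqrt{T_+})$ on some problem (Theorem 3).

Section 2 discusses earlier work. Section 3 gives the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Related Work

Our result draws on three lines of research.

**Online AUC maximization.** Zhao et al. (2011) introduced $\mathcal L_t$ and approximated it with reservoir buffers. Kar et al. (2013) found a gap in that buffer analysis and proved a different bound. They and Wang et al. (2013) study the normalized losses $\mathcal L_t/(t-1)$ on i.i.d. streams. With the whole history stored, gradient descent (Zinkevich, 2003) and exponential weights (Cesa-Bianchi & Lugosi, 2006) have regret of order $\sqrt T$ for these losses. The faster rates we know of need further conditions, such as strong convexity (Kar et al., 2013), small loss (Gao et al., 2013) or low noise (Clémençon et al., 2008).

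**Alternating regret.** Alternating regret evaluates each loss both before and after the update. Exponential weights achieves order $T^{1/3}$ against an adversary (Wibisono et al., 2022; Hait et al., 2025), and no fixed learning rate does better (Hait et al., 2025). We borrow the cancellation behind this bound, which is that of the trapezoid rule. Tao & Zheng (2026) reach $O(\ln M)$ by tilting toward the latest loss vector, which makes up half of the next charge. Here the known half is an average over the entire past, so their method does not apply directly.

**Training and test error.** Asymptotic relations between the two errors are classical for regular models (Akaike, 1974; Amari & Murata, 1993) and analytic singular models (Watanabe, 2010). We need a finite-sample statement for an arbitrary class, whose losses may have degenerate covariance. Gao & Zhang (2026) and Chernozhukov et al. (2026) treat the same obstacle in high-dimensional Gaussian approximation. Our proof uses no Gaussian approximation.

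## 3. Online AUC Maximization with Discounted Pairs

### 3.1. Problem Definition

Let $\mathcal W$ be a finite set of classifiers, with a prior $q$ satisfying $q(\mathbf w)\ge1/M$ for all $\mathbf w$. Thus $|\mathcal W|\le M$. Assume $M\ge2$ and $T\ge3$. Let $\ell(\mathbf w,\mathbf x,\mathbf x')\in[0,1]$ be the loss on a positive $\mathbf x$ and a negative $\mathbf x'$. The main examples are the ranking error $\mathbb I_{(\mathbf w\cdot(\mathbf x-\mathbf x')\le0)}$ and a rescaling of the hinge loss $\max\{0,1-\mathbf w\cdot(\mathbf x-\mathbf x')\}$.

The labels $y_1,\dots,y_T$ form an arbitrary fixed sequence containing both classes. It is unknown to the learner. The instances $\mathbf x_t\sim P_{y_t}$ are independent, and $P_+,P_-$ are unknown. Let $R(\mathbf w)$ be the expected loss on a pair, and let $R^*=\min_{\mathbf w}R(\mathbf w)$.

At trial $t$ the learner chooses $\mathbf w_t$ and then receives $(\mathbf x_t,y_t)$. The loss $\mathcal L_t(\mathbf w)$ is the sum of $\ell$ over the pairs that $\mathbf x_t$ forms with earlier instances of the other class. If $T_+^t,T_-^t$ are the class counts after trial $t$, we write

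$$K_t=T_+^tT_-^t,\qquad k_t=K_t-K_{t-1},\qquad r_t=\min(T_+^t,T_-^t),\qquad U_t=\frac1{K_t}\sum_{s\le t}\mathcal L_s .$$

So trial $t$ creates $k_t$ pairs, and $U_t$ is the training loss. For the ranking error, $U_t=1-\mathrm{AUC}$. Trials with $k_t=0$ are omitted from all sums.

For $\gamma>0$, define the average online loss

$$A_\gamma=\sum_t\frac{K_t^\gamma-K_{t-1}^\gamma}{K_T^\gamma}\cdot\frac{\mathcal L_t(\mathbf w_t)}{k_t}.$$

The $K$-th pair has weight roughly proportional to $K^{\gamma-1}$. The regret of Zhao et al., divided by $T_+T_-$, is $A_1-\min U_T$. We keep their benchmark $\min U_T$ and take $\gamma=1/2$. Our rate is

$$\rho=\frac1{\sqrt{K_T}}\sum_t\frac{\omega_t}{r_t},\qquad\text{where }\ \omega_t=\sqrt{K_t}-\sqrt{K_{t-1}} .$$

This is a weighted average of the numbers $1/r_t$, so $\rho\ge1/r_T$.

Throughout, $C$ and $O(\cdot)$ denote universal constants, and

$$\Lambda=\ln(MT),\qquad J=\lceil\ln T\rceil,\qquad\Gamma=\Lambda^{3/2}J .$$

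### 3.2. An Exponential Weights Algorithm

**Algorithm 1.** Exponential weights on all pairs

> **Input:** the prior $q$ and $\eta=c_0/(\sqrt\Lambda+J)$, where $c_0\le1/4$ is a small universal constant
>
> Draw $\mathbf w_1\sim q$
>
> **for** $t=1,\dots,T$ **do**
>
> &emsp;Receive and store $(\mathbf x_t,y_t)$
>
> &emsp;Draw $\mathbf w_{t+1}$ with probability proportional to $q(\mathbf w)\exp\big(-\frac\eta t\sum_{s\le t}\mathcal L_s(\mathbf w)\big)$
>
> **end for**

A heuristic explains the square root. With $n$ positives and $m$ negatives, the training loss resembles $R+Z_+/\sqrt n+Z_-/\sqrt m$ for Gaussian processes $Z_\pm$. Let $\psi(n,m)$ be its expected minimum. A new positive does not share the term $Z_+/\sqrt n$, so by the envelope theorem the minimizer pays $\psi+2n\,\partial_n\psi$ on it. On a new negative it pays $\psi+2m\,\partial_m\psi$. Multiplied by $d\sqrt{nm}$, both become $d(\sqrt{nm}\,\psi)$. The total therefore does not depend on the order of the labels.

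To prove this, we condition on the instances of one class. A trial of the other class then becomes a step of ordinary exponential weights, which we analyze first.

#### 3.2.1. Comparing Two Draws

Let $z,z_1,z_2,\dots$ be independent with law $P$, and let $f_a(z)\in[0,1]$ for $a\in\mathcal W$. Write $Pg=\mathrm Eg(z)$, and let $\|\cdot\|$ be the $L^2(P)$ norm. Put

$$\mu_a=Pf_a,\qquad\Delta_{ab}=f_a-f_b,\qquad S_n(a)=\sum_{i\le n}f_a(z_i).$$

Fix $0<\theta\le\eta$ and define

$$p_n(a)\propto q(a)e^{-\theta S_n(a)},\qquad\Phi_n=-\frac1\theta\ln\sum_aq(a)e^{-\theta S_n(a)} .$$

The minimum of $\langle p,S_n\rangle+\mathrm{KL}(p\|q)/\theta$ over distributions $p$ is $\Phi_n$, attained at $p_n$. Hence

$$\min S_n\le\langle p_n,S_n\rangle\le\Phi_n\le\min S_n+(\ln M)/\theta.\tag{1}$$

For a vector $x$, let $p^x(a)\propto p(a)e^{-\theta x_a}$, so that $p_{n+1}=p_n^{f(z_{n+1})}$.

We will show that two independent draws from $p_n$ have similar losses. The tool is an inequality of Gagliardo–Nirenberg type for arbitrary weighted graphs. Its proof combines semigroup interpolation (cf. Ledoux, 2003) with the entropy method of Benjamini et al. (2015).

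**Lemma 1.** *Let $c_{ab}=c_{ba}>0$ and $B_a=\sum_bc_{ab}\Delta_{ab}$. Then*

$$\sum_{a,b}c_{ab}\|\Delta_{ab}^2\|\le\sqrt{2\ln M}\,\sum_a\|B_a\| .$$

*Proof.* Choose $\nu_a>\|B_a\|$ and let $\nu=\sum_a\nu_a$. Let $Q_s$ be the transition matrix of the continuous-time chain that jumps from $a$ to $b$ at rate $c_{ab}/\nu_a$. Put $f^s=Q_sf$ and $h^s=\partial_sf^s$, so that $h_a^0=-B_a/\nu_a$. The chain is irreducible, so $f_a^s-f_b^s\to0$ as $s\to\infty$. Therefore

$$\Delta_{ab}^2=-2\int_0^\infty(f_a^s-f_b^s)(h_a^s-h_b^s)\,ds .$$

Let $V_s(a,b)$ be the total variation distance between rows $a$ and $b$ of $Q_s$. Pointwise, $|f_a^s-f_b^s|\le V_s(a,b)$. By the Minkowski and Cauchy–Schwarz inequalities, the left side of the lemma is at most

$$2\Big(\int_0^\infty\sum_{a,b}c_{ab}V_s(a,b)^2ds\Big)^{1/2}\Big(\int_0^\infty\sum_{a,b}c_{ab}\|h_a^s-h_b^s\|^2ds\Big)^{1/2}.$$

Let $\mathrm H$ denote Shannon entropy. The backward equation, the symmetry of $c$ and Pinsker's inequality give

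$$\frac d{ds}\sum_a\nu_a\mathrm H(Q_s(a,\cdot))=\sum_{a,b}c_{ab}\mathrm{KL}(Q_s(a,\cdot)\|Q_s(b,\cdot))\ge2\sum_{a,b}c_{ab}V_s(a,b)^2 .$$

Each entropy lies in $[0,\ln M]$, so the first integral is at most $\frac\nu2\ln M$. Similarly,

$$\frac d{ds}\sum_a\nu_a\|h_a^s\|^2=-\sum_{a,b}c_{ab}\|h_a^s-h_b^s\|^2,$$

so the second integral is at most $\sum_a\|B_a\|^2/\nu_a\le\nu$. Now let $\nu_a\downarrow\|B_a\|$. □

**Lemma 2.** *Let $W_n=\mathrm E\sum_{a,b}p_n(a)p_n(b)\|\Delta_{ab}^2\|$. If $n\ge\Lambda$, then $\theta W_n\le C\Lambda/\sqrt n$.*

*Proof.* Take $c_{ab}=\mathrm E[p_n(a)p_n(b)]$. For fixed $z$,

$$B_a(z)=\mathrm E\big[p_n(a)(f_a(z)-\langle p_n,f(z)\rangle)\big].$$

Put $\pi_a(z)=\mathrm E\,p_n^{f(z)}(a)$, again with $z$ fixed. The first two derivatives of $p^{sx}(a)$ in $s$ are

$$-\theta p^{sx}(a)(x_a-\langle p^{sx},x\rangle),\qquad\theta^2p^{sx}(a)\big[(x_a-\langle p^{sx},x\rangle)^2-\mathrm{Var}_{p^{sx}}(x)\big].$$

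For $s\in[0,1]$ and $x\in[0,1]^{\mathcal W}$ we have $p^{sx}\le2p$. The second derivative is thus bounded in absolute value by

$$C\theta^2p(a)\Big[\sum_bp(b)(x_a-x_b)^2+\sum_{b,b'}p(b)p(b')(x_b-x_{b'})^2\Big].$$

Taylor's theorem and Minkowski's inequality give

$$\pi_a=\mathrm Ep_n(a)-\theta B_a+\varepsilon_a,\qquad\sum_a\|\varepsilon_a\|\le C\theta^2W_n.\tag{2}$$

Draw $\hat a\sim p_{n+1}$, so that $\pi_a(z)=\Pr(\hat a=a\mid z_{n+1}=z)$. The $z_i$ are independent and enter $p_{n+1}$ symmetrically. As in Bu et al. (2020), the mutual information therefore satisfies $I(\hat a;z_{n+1})\le(\ln M)/(n+1)$.

We have $\pi_a/P\pi_a\le e^{2\theta}\le2$, and $u\ln u-u+1\ge(u-1)^2/4$ on $[0,2]$. Hence

$$\Big(\sum_a\|\pi_a-P\pi_a\|\Big)^2\le\sum_a\frac{\|\pi_a-P\pi_a\|^2}{P\pi_a}\le4I(\hat a;z_{n+1})\le\frac{4\Lambda}n.\tag{3}$$

Together, (2) and (3) bound the centered functions $B_a-PB_a$. For the means, (1) and Hoeffding's maximal inequality give

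$$\sum_a|PB_a|\le2\,\mathrm E\langle p_n,\mu-\min\mu\rangle\le C\sqrt{\Lambda/n}+\frac{2\Lambda}{\theta n}.$$

Since $n\ge\Lambda$, we obtain $\theta\sum_a\|B_a\|\le C(\sqrt{\Lambda/n}+\theta^2W_n)$. By Lemma 1,

$$\theta W_n\le C\Lambda/\sqrt n+C\theta\sqrt\Lambda\cdot\theta W_n .$$

This $C$ does not depend on $c_0$, and $\theta\sqrt\Lambda\le c_0$. We fix $c_0$ so that $Cc_0\le1/2$ and absorb the last term. □

#### 3.2.2. The Error of One Update

We next show that the variance of the new loss under the weights is, in expectation, almost constant during an update. Define

$$v_n(s)=\theta\,\mathrm E\sum_{a,b}p_n^{sf(z)}(a)\,p_n^{sf(z)}(b)\,\Delta_{ab}(z)^2,$$

where the expectation now includes $z$. Define $u_n(s)$ in the same way, with the constant $P\Delta_{ab}^2$ in place of $\Delta_{ab}(z)^2$. Then

$$u_n(0)=v_n(0),\qquad u_n(1)=v_{n+1}(0).\tag{4}$$

**Lemma 3.** *Let $\varphi$ stand for either $u$ or $v$. For all real $s$ and all $k\ge0$, we have $|\varphi_n^{(k)}(s)|\le(k+1)!\,\theta^{k+1}$. If $\Lambda\le n<2T$ and $|s|\le J$, then*

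$$|\varphi_n(s+1)-\varphi_{n+1}(s)|\le\frac{C\Lambda^{3/2}}n,\qquad|\varphi_n'(s+1)-\varphi_{n+1}'(s)|\le\frac{C\theta\Lambda^{3/2}}n .$$

*Proof.* We use the replica differentiation rule (see Talagrand, 2011). Consider an expectation over $j$ independent draws $a_1,\dots,a_j$ from $p^{sx}$. Differentiating it in $s$ adds one draw and multiplies the integrand by $-\theta(x_{a_1}+\dots+x_{a_j}-jx_{a_{j+1}})$. Thus $\varphi_n^{(k)}(s)=\theta(-\theta)^k\,\mathrm E\,G_{\mathbf a}(z)$, where $\mathbf a$ consists of $k+2$ draws from $p_n^{sf(z)}$ and

$$G_{\mathbf a}=H_{a_1a_2}\prod_{j=2}^{k+1}(f_{a_1}+\dots+f_{a_j}-jf_{a_{j+1}}).$$

Here $H_{ab}$ is $\Delta_{ab}^2$ or $P\Delta_{ab}^2$. In both cases $|G_{\mathbf a}|\le(k+1)!$ and $\|G_{\mathbf a}\|\le(k+1)!\,\|\Delta_{a_1a_2}^2\|$. This proves the first claim.

At $s=1$, identify $z$ with $z_{n+1}$. The draws then come from $p_{n+1}$. By symmetry, we may replace $G_{\mathbf a}(z_{n+1})$ with its empirical mean $\hat PG_{\mathbf a}$ over $z_1,\dots,z_{n+1}$. In $\varphi_{n+1}^{(k)}(0)$ the draws also come from $p_{n+1}$, but the integrand is $PG_{\mathbf a}$.

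Apply Bernstein's inequality and a union bound over at most $M^{k+2}$ tuples. With probability at least $1-2/T$, every tuple satisfies

$$|(\hat P-P)G_{\mathbf a}|\le C(k+2)!\,\big(\|\Delta_{a_1a_2}^2\|\sqrt{\Lambda/n}+\Lambda/n\big).$$

The exceptional event contributes at most $4(k+1)!/T$ in expectation. Averaging over the draws and using Lemma 2 for $W_{n+1}$, we get

$$|\varphi_n^{(k)}(1)-\varphi_{n+1}^{(k)}(0)|\le C(k+2)!\,\theta^k\Lambda^{3/2}/n .$$

By the first claim, both functions equal their Taylor series within distance $1/\theta$ of these points. Summing the series, with $\theta|s|\le1/4$, gives the two inequalities. □

**Lemma 4.** *For $1\le n\le T$,*

$$\Big|\mathrm E\langle p_n,\mu\rangle+\frac{\mathrm E\langle p_{n+1},S_{n+1}\rangle}{n+1}-2\,\mathrm E(\Phi_{n+1}-\Phi_n)\Big|\le\frac{C\Gamma}n .$$

*Proof.* Let $g(s)=-\frac1\theta\ln\sum_ap_n(a)e^{-\theta sf_a(z_{n+1})}$. Then $g(0)=0$, $g(1)=\Phi_{n+1}-\Phi_n$ and $\mathrm Eg''(s)=-v_n(s)/2$. The first two terms in the lemma are $\mathrm Eg'(0)$ and, by symmetry, $\mathrm Eg'(1)$. Integration by parts shows that the left side equals

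$$\Big|\int_0^1(s-\tfrac12)\,\big(v_n(s)-v_n(0)\big)\,ds\Big|.\tag{5}$$

This is at most $1$, so we may assume $n\ge8\Gamma$. Put $\delta=\Lambda^{3/2}/n$. Every index $i$ with $|i-n|\le2J$ lies in $[3n/4,5n/4]$, so Lemmas 2 and 3 apply to it.

*Interpolation.* For every smooth $F$ and $s\in[0,1]$,

$$|F(s)|\le C\sum_{|j|\le J}\frac{|F(j)|}{1+|j|}+\frac{(J!)^2}{(2J)!}\sup|F^{(2J)}|.\tag{6}$$

This is Lagrange's formula at the nodes $1-J,\dots,J$. Indeed, the node polynomial has absolute value

$$s(1-s)\prod_{j=1}^{J-1}(j+s)(j+1-s)\le e^{1/4}s(1-s)\,(J-1)!\,J!,$$

and its derivative at each node has absolute value at least $(J-1)!\,J!$. We will take $F=u_i'$ and $F=v_n-v_n(0)$. For both, Lemma 3 bounds the last term of (6) by $C(\theta J)^{2J}\le C/T\le C\delta$.

*The derivative of $u_i$ at zero.* Let $|i-n|\le2J$, and let $a,b,c$ be independent draws from $p_i$. Then

$$u_i'(0)=-\theta^2\,\mathrm E\big[(P\Delta_{ab}^2)(\mu_a+\mu_b-2\mu_c)\big].$$

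Under $p_i$, the set $\{a:S_i(a)>\min S_i+\Lambda/\theta\}$ has mass at most $Me^{-\Lambda}=1/T$. By Hoeffding's inequality, $\max_a|S_i(a)/i-\mu_a|\le\sqrt{\Lambda/i}$ except with probability $2/T$. So, except with probability $5/T$,

$$|\mu_a+\mu_b-2\mu_c|\le C\big(\sqrt{\Lambda/n}+\Lambda/(\theta n)\big).$$

Lemma 2 now gives $|u_i'(0)|\le C\delta(\theta+\sqrt{\Lambda/n})\le C\delta/\sqrt J$.

*Changing the sample size.* Let $|i-n|\le J$ and $|j|\le J$. Applying Lemma 3 $|j|$ times compares $u_i'(j)$ with $u_{i+j}'(0)$, and yields

$$|u_i'(j)|\le C\delta\,(J^{-1/2}+\theta|j|).$$

By (6), $|u_i'|\le C\delta$ on $[0,1]$. By (4), $|v_{i+1}(0)-v_i(0)|\le C\delta$.

*Conclusion.* For $|j|\le J$, Lemma 3 and the last bound give

$$|v_n(j)-v_n(0)|\le|v_n(j)-v_{n+j}(0)|+|v_{n+j}(0)-v_n(0)|\le C|j|\delta .$$

By (6), $|v_n(s)-v_n(0)|\le CJ\delta$ on $[0,1]$. Substituting this in (5) proves the lemma. □

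#### 3.2.3. Summing over the Label Sequence

**Theorem 1.** *For every label sequence and all $P_+,P_-$, Algorithm 1 satisfies*

$$\big|\,\mathrm EA_{1/2}-\mathrm E\min_{\mathbf w}U_T(\mathbf w)\,\big|\le C\,\Gamma\rho .$$

*In particular, $\mathrm EA_{1/2}\le R^*+C\Gamma\rho$.*

*Proof.* For $K_t>0$, define

$$F_t(\tau)=\min_p\big[\langle p,U_t\rangle+\tau\,\mathrm{KL}(p\|q)\big],\qquad\tau_t=\frac t{\eta K_t},\qquad\psi_t=\mathrm EF_t(\tau_t).$$

The function $F_t$ is nondecreasing and $(\ln M)$-Lipschitz. Since $\tau_t\le2/(\eta r_t)$ and $(\ln M)/\eta\le C\Gamma$,

$$0\le F_t(\tau_t)-\min U_t\le C\Gamma/r_t.\tag{7}$$

Write $\bar\ell_t=\mathrm E\mathcal L_t(\mathbf w_t)/k_t$. Suppose trial $t$ is preceded by $n\ge1$ instances of its own class and $m=k_t\ge1$ of the other class. Note that $n$, $m$ and $r_{t-1}$ are all at least $r_t/2$.

Condition on the $m$ instances of the other class, and let $f_{\mathbf w}(z)$ be the average loss of $z$ against them. Then $U_{t-1}=S_n/n$ and $U_t=S_{n+1}/(n+1)$. The algorithm draws $\mathbf w_t$ from $p_n$, with $\theta=\eta m/(n+m)$. Its expected average loss is $\mathrm E\langle p_n,\mu\rangle$. Moreover,

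$$\Phi_n=nF_{t-1}(\tau_{t-1}),\qquad\Phi_{n+1}=(n+1)F_t\Big(\tau_t-\frac1{\eta K_t}\Big)=(n+1)F_t(\tau_t)+O(\Gamma/m).$$

By (1) and (7), $\langle p_{n+1},U_t\rangle=F_t(\tau_t)+O(\Gamma/r_t)$. Apply Lemma 4 and remove the conditioning:

$$\bar\ell_t=\psi_t+2n(\psi_t-\psi_{t-1})+O(\Gamma/r_t).$$

The discount enters through the identity

$$\sqrt{K_{t-1}}=\omega_t\big(n+\sqrt{n(n+1)}\big)=2n\omega_t+O(\omega_t).$$

Also $|\psi_t-\psi_{t-1}|\le C\Gamma/r_t$, by (7) and $|U_t-U_{t-1}|\le1/(n+1)$. Therefore, whichever class arrives,

$$\omega_t\bar\ell_t=\sqrt{K_t}\,\psi_t-\sqrt{K_{t-1}}\,\psi_{t-1}+O(\Gamma\omega_t/r_t).\tag{8}$$

If $n=0$, then $K_{t-1}=0$ and $r_t=1$. In that case (7) gives (8), with the second term read as zero.

Sum (8) over $t$ and divide by $\sqrt{K_T}$. The first claim follows from (7) and $1/r_T\le\rho$. The second follows from $\mathrm E\min U_T\le R^*$. □

**Remark.** First, suppose that once both classes have appeared, the ratio of the larger count to the smaller never exceeds $b$ times its final value. Then $\sqrt{K_t}/r_t\le\sqrt{bK_T}/r_T$, so

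$$\rho\le\frac{\sqrt b}{r_T}\sum_t\frac{\omega_t}{\sqrt{K_t}}\le\frac{\sqrt b\,(1+\ln T)}{\min(T_+,T_-)}.\tag{9}$$

Second, the theorem is two-sided. For the ranking error, it says that the discounted AUC recorded online is as optimistic as the best *training* AUC. This quantity should not be reported as a validation score, and the theorem does not speed up the convergence of test AUC.

For random labels, $\sqrt{K_t}$ is nearly proportional to $t$. Our discount then becomes the normalization of Wang et al. (2013) and Kar et al. (2013).

**Corollary 1.** *If the examples $(\mathbf x_t,y_t)$ are i.i.d. from any distribution, then for every fixed $\mathbf w\in\mathcal W$,*

$$\mathrm E\sum_{t=2}^T\frac{\mathcal L_t(\mathbf w_t)-\mathcal L_t(\mathbf w)}{t-1}\le C\,\Gamma\ln T .$$

*Proof.* Let $\alpha^2=\Pr(y=1)\Pr(y=-1)$, which we may assume is positive. Given the labels, put $e_t=\bar\ell_t-R^*$. The left side is at most $\mathrm E\sum_tk_te_t/(t-1)$.

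Theorem 1 gives $\sum_t\omega_te_t\le C\Gamma\sum_t\omega_t/r_t$. We also have $|e_t|\le C\Gamma/\sqrt{r_t}$. This is trivial when $r_t=1$. Otherwise, in the notation of the last proof, $U_{t-1}$ and $R$ are both uniformly within $C\sqrt{\Lambda/r_t}$ of $\mu$ in expectation, and (1) applies.

Since $k_t=\omega_t(2\sqrt{K_t}-\omega_t)$,

$$\frac{k_t}{t-1}=2\alpha\omega_t+2\omega_t\Big(\frac{\sqrt{K_t}}{t-1}-\alpha\Big)-\frac{\omega_t^2}{t-1}.$$

It thus suffices to bound by $C/t$ the expectation, on the event $r_t\ge1$, of each of

$$\frac{\alpha\omega_t}{r_t},\qquad\frac{\omega_t}{\sqrt{r_t}}\Big|\frac{\sqrt{K_t}}{t-1}-\alpha\Big|,\qquad\frac{\omega_t^2}{t-1}.$$

Given the counts after trial $t$, exchangeability shows that $k_t$ has mean $2K_t/t$ and second moment $K_t$. We have $\omega_t\le k_t/\sqrt{K_t}$ and $K_t\le tr_t$. So $\omega_t$ has conditional mean at most $2\sqrt{r_t/t}$ and second moment at most $1$. This settles the third quantity.

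For the first, the bound $\mathrm E[1/(1+\mathrm{Bin}(t,\pi))]\le1/(t\pi)$ gives $\mathrm E[\mathbb I_{(r_t\ge1)}/r_t]\le2/(\alpha^2t)$. Now apply Jensen's inequality.

For the second, the map $x\mapsto x(t-x)$ is $t$-Lipschitz on $[0,t]$, and $T_+^t$ has variance $\alpha^2t$. Hence

$$\mathrm E|\sqrt{K_t}-\alpha t|\le\frac{\mathrm E|K_t-\alpha^2t^2|}{\alpha t}\le\sqrt t,$$

which gives the required bound. □

We now return to linear classifiers.

**Corollary 2.** *(a) Let the instances lie in the unit ball of $\mathbb R^d$, and let $D\ge1$. Run Algorithm 1 with the uniform prior on $\{|\mathbf w|_2\le D\}$, the hinge loss divided by $3D$, and $M=(4T^3)^d$. Then Theorem 1 and Corollary 1 hold for the unscaled hinge loss, with $\Gamma$ replaced by $Dd^{3/2}\ln^{5/2}T$.*

*(b) If the instances lie in a known finite set $\mathcal X\subset\mathbb R^d$, both results hold for the ranking error of all linear classifiers, with $M=|\mathcal X|^{2d}$.*

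*Proof.* (a) Take the Voronoi cells of a maximal $(D/T^3)$-separated subset of the ball. Each cell contains a ball of radius $D/(4T^3)$, so its prior mass is at least $1/M$. Apply the finite results to the centers, with these masses as the prior.

Replacing a point by its center changes the rescaled loss by at most $T^{-3}$, and the exponent in Algorithm 1 by at most $T^{-2}$. The expected average losses of the continuous and discrete algorithms therefore differ by $O(T^{-2})$ at each trial, and so do their benchmarks. These errors are absorbed in the bounds.

(b) An arrangement of $h$ hyperplanes in $\mathbb R^d$ has at most $(2h+1)^d$ sign patterns. Take $h=\binom{|\mathcal X|}2$, and use the uniform prior on one classifier from each pattern. □

In (a) the density is log-concave, so it can be sampled to the required accuracy in polynomial time (Lovász & Vempala, 2007). We claim no efficient implementation for (b).

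## 4. Lower Bounds

In this section the learner may know the label sequence and may output any $\mathbf w_t\in\mathbb R^d$. Both theorems hold for the ranking error and for the hinge loss.

### 4.1. Noise-Free Streams

**Theorem 2.** *Let $d=\lceil\log_2T\rceil+1$. For every label sequence and every learner, there are $P_\pm$ on the unit ball of $\mathbb R^d$ such that some $\mathbf w\in\{\pm1\}^d$ has zero loss on all pairs, while*

$$\mathrm EA_{1/2}\ge\frac1{80}\Big(\rho-\frac1{r_T}\Big).$$

*Proof.* Define $\rho'$ like $\rho$, with the count $T_{y_t}^t$ of the arriving class in place of $r_t$. By symmetry, assume that positive trials contribute at least half of $\rho'$.

Draw $\sigma$ uniformly from $\{\pm1\}^d$. Every negative instance is $\mathbf 0$. A positive instance is $\sigma_i\mathbf e_i$, where $i$ has probability $2^{-i}$ for $2\le i\le d$, and $i=1$ otherwise. The classifier $\sigma$ has zero loss.

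Consider a positive trial with $n\ge1$ earlier positives. Some index has probability between $\frac1{4(n+1)}$ and $\frac1{2(n+1)}$. Hence a previously unseen index arrives with probability at least $\frac1{8(n+1)}$. This also holds for $n=0$. The sign of an unseen index is independent of $\mathbf w_t$, so all the new pairs are then misranked with probability at least $1/2$. The hinge loss dominates the ranking error. For either loss, some $\sigma$ therefore gives $\mathrm EA_{1/2}\ge\rho'/32$.

It remains to compare $\rho'$ with $\rho$. Let $\beta_t=\sqrt{K_t}/r_t$, with $\beta_t=0$ when $K_t=0$. There are two kinds of trial.

- If $T_{y_t}^t>r_t$, then $r_{t-1}=r_t$, so $\omega_t/r_t=\beta_t-\beta_{t-1}$.
- If $T_{y_t}^t=r_t=n+1$, the trial contributes equally to $\rho$ and $\rho'$. For $n\ge1$ we have $\beta_{t-1}-\beta_t=\omega_t/\sqrt{n(n+1)}\le\sqrt2\,\omega_t/r_t$. For $n=0$ this difference is negative.

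The increments of $\beta_t$ sum to $\sqrt{K_T}/r_T$. Hence $\rho\le(1+\sqrt2)\rho'+1/r_T$, and $32(1+\sqrt2)<80$. □

**Remark.** This class has at most $4T$ members. For classes of polynomial size, Theorem 1 is therefore optimal on each label sequence, up to powers of $\ln T$ and the additive term $1/r_T$. To this accuracy, arbitrary overlap between the classes costs no more than perfect separation.

### 4.2. Other Discounts

Consider $n$ blocks, each consisting of $\kappa\ge1$ negatives followed by one positive. Then $T_+=n$. By (9) with $b=2$, the error in Theorem 1 is $O(\Gamma\ln T/n)$. No other exponent allows this rate.

**Theorem 3.** *For every $\gamma>0$ with $\gamma\ne1/2$, there is $c_\gamma>0$ such that the following holds for all large $n$ and all $\kappa$. For every learner there are $P_\pm$ on $\{-1,0,1\}\subset\mathbb R$ such that, with $\mathcal W=\{\pm1\}$,*

$$\mathrm EA_\gamma-\mathrm E\min U_T\ \ge\ \mathrm EA_\gamma-R^*\ \ge\ \begin{cases}c_\gamma n^{-1/2},&\gamma>1/2,\\ c_\gamma n^{-2\gamma},&\gamma<1/2.\end{cases}$$

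*Proof.* Negatives equal $0$. Positives equal $\xi\in\{\pm1\}$ with mean $\sigma\delta$, where $\sigma$ is a uniform sign. The hinge loss is at least $1-\bar w\xi$, where $\bar w$ is $w$ clipped to $[-1,1]$, and $R^*=1-\delta$. The ranking error is at least $(1-\mathrm{sign}(w)\xi)/2$, with $R^*=(1-\delta)/2$. So it suffices to treat the loss $1-w\xi$ with $|w|\le1$.

For $\gamma<1/2$, take $\delta=1$, so that $R^*=0$. The first positive trial has weight $n^{-2\gamma}$ and expected loss $1$.

For $\gamma>1/2$, take $\delta=h/\sqrt n$, with a constant $h\ge1$ chosen below. The first block has nonnegative excess loss. For $1\le i<n$, let $X_i$ be the sum of the first $i$ positives. Probabilities involving $X_i$ are computed under $\sigma=1$, and $x_-=\max(-x,0)$. In block $i+1$:

- A negative trial has average loss at least $1-|X_i|/i$. Its expected excess over $R^*$ is at least $-2\,\mathrm E(X_i)_-/i$.
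- At the positive trial, the Bayes rule is $w=\mathrm{sign}(X_i)$. The expected excess is at least $2\delta\Pr(X_i<0)$.

During this block, the negatives raise $K$ from $\kappa i^2$ to $\kappa i(i+1)$. The positive raises it to $\kappa(i+1)^2$. The two resulting weights do not depend on $\kappa$. Multiplied by $n$, each is at most a constant depending on $\gamma$, and tends to $\gamma u^{2\gamma-1}$ as $i/n\to u$.

Let $Z$ be standard normal, with density $\phi$, and define

$$\zeta(u)=\mathrm E(hu+\sqrt uZ)_-=\sqrt u\,\phi(h\sqrt u)-hu\Pr(Z>h\sqrt u).$$

Differentiation gives $h\Pr(Z>h\sqrt u)-\zeta(u)/u=-2\zeta'(u)$. Since $\mathrm E(X_i)_-\le\sqrt i$, the central limit theorem and dominated convergence apply. Averaging over $\sigma$, we find that $\sqrt n(\mathrm EA_\gamma-R^*)$ is at least a quantity that does not depend on the learner or on $\kappa$, and that converges to

$$-4\gamma\int_0^1u^{2\gamma-1}\zeta'(u)\,du=4\gamma\Big[(2\gamma-1)\int_0^1u^{2\gamma-2}\zeta(u)\,du-\zeta(1)\Big].$$

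For $u\le h^{-2}$ we have $\zeta(u)\ge\sqrt u\,\mathrm E(1+Z)_-$. The integral on the right is therefore at least a positive multiple of $h^{1-4\gamma}$. On the other hand, $\zeta(1)\le\phi(h)$ decays faster than any power of $h$. As $2\gamma-1>0$, the limit is positive for large $h$. □

## 5. Conclusion

The loss of online AUC maximization is half in-sample, and this changes the attainable rate. Under the square-root discount, exponential weights matches the best training loss at essentially the noise-free rate, for every fixed order of the labels. On i.i.d. streams its all-pairs pseudo-regret is polylogarithmic. Any weaker power-law discount brings back the square-root rate.

Our guarantees hold in expectation, and the algorithm stores the whole stream. We do not know whether the factor $\ln^{3/2}M$ can be reduced to $\ln M$, or whether Corollary 2(b) extends to all of $\mathbb R^d$.
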